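\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\ep}{\epsilon}
\newcommand{\dive}{\operatorname{div}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}

\begin{document}

\title[Mean field games without the energy identity]{First order mean field games without the energy identity: a sharp threshold for uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Weak solutions of monotone first order mean field games with local coupling satisfy an energy identity by definition. We determine when this requirement can be dropped, for a Hamiltonian of growth $|\xi|^r$ and a coupling of growth $m^{q-1}$ on the $d$-dimensional torus. Consider the finite energy distributional solutions whose value function is a continuous viscosity supersolution of the uncoupled equation. If $rq>d(q-1)$ and the space dependence of the Hamiltonian is of sufficiently low order, there is at most one such solution, and it satisfies the identity. If $rq\le d(q-1)$, the Hamiltonian and the coupling are space independent and the initial density is positive, then the densities of these solutions approximate every continuous curve of probability measures issued from the initial density. Without the supersolution property, the latter conclusion holds for all $d\geq 1$ and $r,q>1$.
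\end{abstract}

\maketitle

\section*{Introduction}

We study the uniqueness of solutions to the first order mean field game system
\begin{equation}\label{MFG}
\left\{\begin{array}{cl}
(i)&-\partial_t\phi+H(x,D\phi)=f(x,m)\\
(ii)&\partial_t m-\dive(mD_\xi H(x,D\phi))=0\\
(iii)&m(0)=m_0,\quad \phi(T,\cdot)=\phi_T
\end{array}\right.
\end{equation}
in $Q=(0,T)\times\T^d$. The Hamiltonian $H=H(x,\xi)$ is convex in $\xi$ and grows like $|\xi|^r$. The coupling $f$ is increasing in $m$, vanishes at $m=0$ and grows like $m^{q-1}$. Here $r,q>1$, and we set $p=q/(q-1)$. The system, which goes back to Lasry and Lions \cite{LL} and to Huang, Malham\'e and Caines \cite{HMC}, describes the equilibrium of a crowd of players who dislike congestion: $m$ is their density and $\phi$ their value function.

Smooth solutions are unique by the monotonicity argument of \cite{LL}, but they need not exist. Under the growth condition $r>d(q-1)$, Cardaliaguet \cite{C} proved existence and uniqueness of a weak solution with $\phi$ continuous. Besides the equations, his uniqueness theorem involves two requirements. The first is the energy identity
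\begin{equation}\label{energy}
\int_0^T\!\!\int_{\T^d} m\left(\partial_t\phi^{ac}-\langle D\phi,D_\xi H(x,D\phi)\rangle\right)=\int_{\T^d}m(T)\phi_T-m_0\phi(0).
\end{equation}
It is put in the definition of a solution, because $\phi$ is too rough to be a test function in \eqref{MFG}-(ii). The second is the viscosity inequality
\begin{equation}\label{Sup}
-\partial_t\phi+H(x,D\phi)\ge0\qquad\text{in }Q,
\end{equation}
which is used there only to determine $\phi$ on the set $\{m=0\}$.

Some form of \eqref{energy} has remained in the definition as the theory was extended: by Cardaliaguet and Graber \cite{CG} to more general data, by Cardaliaguet, Graber, Porretta and Tonon \cite{CGPT} to all values of $r$ and $q$, and by Orrieri, Porretta and Savar\'e \cite{OPS} to the planning problem, where it becomes the vanishing of a defect measure. The Sobolev estimates of Graber and M\'esz\'aros \cite{GM} also concern solutions which satisfy it. For second order systems with quadratic growth, in contrast, Porretta \cite{P} proved uniqueness among distributional solutions of finite energy. In the first order case some condition is obviously needed if $\phi$ is merely of bounded variation, since one can add to $\phi$ a Cantor function of time. But this does not change the density, and it is ruled out by Sobolev regularity. So one may ask whether \eqref{energy} is needed at all for solutions which are Sobolev, or which satisfy \eqref{Sup}.

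We show that the answer depends on the condition
\begin{equation}\label{threshold}
rq>d(q-1).
\end{equation}
Call distributional solution a pair which meets all the requirements in the definition of \cite{C} except \eqref{energy} (Definition \ref{def:sol}). Our first result is that the uniqueness theorem of \cite{C} can be improved in two ways at once. The energy identity can be removed and the condition $r>d(q-1)$ can be relaxed to \eqref{threshold}, the other assumptions being unchanged. There is then at most one distributional solution satisfying \eqref{Sup}, and \eqref{energy} is a consequence (Theorem \ref{theo:unique}).

Our main result is that one cannot go further (Theorem \ref{theo:main}). Let $H$ and $f$ be independent of $x$ and let $m_0$ be positive. If \eqref{threshold} fails, the case of equality included, then \emph{every} continuous curve of probability measures starting from $m_0$ is a uniform limit of densities of distributional solutions satisfying \eqref{Sup}. For any given $\ell<p$, these solutions can be chosen with $\phi\in W^{1,\ell}$, and they satisfy \eqref{MFG}-(i) almost everywhere. For instance, with $H=|\xi|^2/2$, $f=m$, $m_0=1$ and $\phi_T=0$, the solution is unique for $d\le3$, and there are infinitely many for $d\ge4$. If \eqref{Sup} is dropped as well, the same approximation property holds for all $d$, $r$ and $q$, with $\phi$ H\"older continuous of every exponent less than $1$. This regularity is optimal, because \eqref{energy} holds as soon as $\partial_t\phi\in L^p$.

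The proof of uniqueness rests on a regularity property: under \eqref{threshold} and \eqref{Sup}, the terms $\partial_t\phi$ and $H(x,D\phi)$ both belong to $L^p$, like $f(x,m)$ (Proposition \ref{prop:reg}). The closest earlier result is due to Cardaliaguet, Porretta and Tonon \cite{CPT}, who obtained local $L^{1+\ep}$ estimates for $p>1+d/r$. They only assume growth bounds on $H$, and in that generality $\ep$ cannot be large. We use the fact that the leading part of $H$ does not depend on $x$, and reach $L^p$ for $p>d/r$. The argument combines the averaging over arcs of \cite[Lemma 3.3]{C}, an intrinsic scaling as in \cite{CPT}, and the level set method of Caffarelli and Peral \cite{CP} and Acerbi and Mingione \cite{AM}. Maximal regularity for viscous equations is studied by Cirant and Goffi \cite{CiG}.

The counterexamples are built by convex integration (see M\"uller and \v Sver\'ak \cite{MS}) with staircase laminates. These were introduced by Faraco \cite{F}, developed in \cite{AFS}, and used by Colombo and Tione \cite{CT} to produce non-classical solutions of the $p$-Laplace equation. Those solutions have infinite energy. Ours have finite energy, which is possible because a large positive $\partial_t\phi$ does not force the density to be large: the players gather on thinner and thinner sets, on which $\phi$ rises faster and faster. The oscillations destroy \eqref{Sup}. We restore it by digging thin wells in $\phi$ along a family of curves. Each well has to be filled with a dense crowd, and the cost of this crowd can be made small precisely when points have zero $W^{1,rp}$-capacity, that is, when \eqref{threshold} fails.

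Section \ref{sec:not} contains the notations and assumptions. Section \ref{sec:HJ} deals with the regularity of $\phi$, and Section \ref{sec:uniq} with uniqueness. The counterexamples are constructed in Section \ref{sec:non}, which does not use Section \ref{sec:HJ}.

\section{Notations and assumptions}\label{sec:not}

\noindent{\bf Notations:} Functions on $\T^d=\R^d/\Z^d$ are identified with periodic functions on $\R^d$. We write $D$ for the gradient in space, $\nabla$ for the gradient in time and space, and $|E|$ for the Lebesgue measure of a set $E$. If $\mu$ is a measure and $\lambda\in\R$, then $(\mu-\lambda)_+$ is the positive part of $\mu-\lambda\,dtdx$. The absolutely continuous part of $\partial_t\phi$ is $\partial_t\phi^{ac}$. A nonnegative solution of $\partial_tm+\dive w=0$, $m(0)=m_0$, with $w\in L^1$, is identified with a continuous curve in the set $P(\T^d)$ of probability measures. For two such curves we set
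$$
{\bf d}(m,m')=\sup_{t\in[0,T]}{\bf W}_1(m(t),m'(t)),
$$
where ${\bf W}_1$ is the Kantorovich--Rubinstein distance. The conjugate exponents of $q$ and $r$ are $p$ and $r'$.

\medskip
\noindent{\bf Assumptions:} In the whole paper, $q>1$, $r>1$, $C_0\geq1$ and the following conditions hold.
\begin{itemize}
\item[(H1)] The coupling $f$ is continuous on $\T^d\times[0,+\infty)$ and strictly increasing in $m$, with $f(x,0)=0$ and
$$
C_0^{-1}m^{q-1}-C_0\le f(x,m)\le C_0(m^{q-1}+1).
$$
\item[(H2)] The Hamiltonian is convex and differentiable in $\xi$, the maps $H$ and $D_\xi H$ are continuous, and
$$
C_0^{-1}|\xi|^r-C_0\le H(x,\xi)\le C_0(|\xi|^r+1).
$$
\item[(H3)] For some $\theta\in[0,\frac r{d+1})$, we have $|H(x,\xi)-H(y,\xi)|\le C_0|x-y|(|\xi|\vee1)^\theta$.
\item[(H4)] The map $\phi_T$ is of class $C^1$ and $m_0$ is a continuous probability density.
\end{itemize}

These are the assumptions of \cite{C}, without the relation $r>d(q-1)$. That relation is equivalent to $rp>d+r$, whereas \eqref{threshold} is equivalent to $rp>d$. By (H2), the map $D_\xi H(x,\cdot)$ is onto and
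\begin{equation}\label{DH}
C^{-1}(1+|\xi|^r)\le1+|D_\xi H(x,\xi)|^{r'}\le C(1+|\xi|^r).
\end{equation}

We will use classical properties of the Hopf--Lax formula (see \cite{BCD}). For $G:\R^d\to\R$ convex and superlinear, let $L(\zeta)=G^*(-\zeta)$ and
$$
S^G_\tau u(x)=\inf_{y\in\R^d}\Big\{u(y)+\tau L\Big(\frac{y-x}\tau\Big)\Big\}.
$$
The $S^G_\tau$ form an order preserving semigroup. If $u$ is continuous and periodic, then $(t,x)\mapsto S^G_{s-t}u(x)$ is the viscosity solution of $-\partial_tv+G(Dv)=0$ with $v(s,\cdot)=u$. It lies below every continuous periodic supersolution with the same value at time $s$. It is Lipschitz continuous on $\{t\le s-\tau\}$ for each $\tau>0$, and on $\{t\le s\}$ if $u$ is Lipschitz continuous.

\section{Analysis of the Hamilton-Jacobi inequalities}\label{sec:HJ}

In this section the right-hand side of \eqref{MFG}-(i) is a given function $\alpha$. We show that both terms on the left inherit its integrability.

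\begin{Proposition}\label{prop:reg}
Assume that $rp>d$ and let $\alpha\in L^p(Q)$ be nonnegative. Let $\phi\in BV(Q)$ be continuous on $\overline Q$, with $D\phi\in L^r$ and $\phi(T,\cdot)=\phi_T$. If $-\partial_t\phi+H(x,D\phi)\le\alpha$ in the sense of distributions and \eqref{Sup} holds in the viscosity sense, then $\partial_t\phi\in L^p(Q)$ and $D\phi\in L^{rp}(Q)$.
\end{Proposition}

\subsection{A local estimate}

We fix $p_1$ and $b$ such that
$$
\max\{1,d/r\}<p_1<p,\qquad 1/r<b<\min\{1,p_1/d\},
$$
and set $K_R=(-R,R)^d$ and $\cC_R=(-R,R)\times K_R$. The next lemma says that the time derivative cannot concentrate where the right-hand side is small.

\begin{Lemma}\label{lem:local}
For any $A\ge1$ there is $\Lambda\ge2$ such that, for any $\ep>0$, there is $\delta\in(0,1/2)$ with the following property. Let $G$ be convex, with $A^{-1}|\xi|^r\le G(\xi)\le A(1+|\xi|^r)$, and let $G^\pm=G\pm\delta(1+G)$. Let $u\in BV_{loc}(\R^{1+d})$ be continuous, with $Du\in L^r_{loc}$, let $g\ge0$ belong to $L^{p_1}_{loc}$, and set $\mu=\partial_tu+g$. Assume that
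\begin{itemize}
\item[(a)] $\mu\ge G^-(Du)$ and $\mu\ge A^{-1}|Du|^r$,
\item[(b)] $u(t,\cdot)\ge S^{G^+}_{s-t}u(s,\cdot)$ for all $t<s$,
\item[(c)] $\mu(\cC_R)+\int_{\cC_R}(g/\delta)^{p_1}\le|\cC_R|$ for all $R\ge1$.
\end{itemize}
Then $(\mu-\Lambda)_+(\cC_1)\le\ep|\cC_1|$.
\end{Lemma}

\begin{proof}
The constants $C$ below depend only on $d,r,p_1,b$ and $A$. The Lagrangians $L^\pm(\zeta)=(G^\pm)^*(-\zeta)$ satisfy
\begin{equation}\label{Lpm}
C^{-1}|\zeta|^{r'}-C\le L^\pm(\zeta)\le C(1+|\zeta|^{r'}),\qquad L^-(\zeta)-L^+(\zeta)\le C\delta(1+|\zeta|^{r'}).
\end{equation}
We may assume that $u$ has mean zero on $\cC_1$. By (a) and (c) we have $|\nabla u|(\cC_R)\le C|\cC_R|$. Poincar\'e's inequality, applied on the cubes $\cC_{2^k}$, then gives $\int_{\cC_R}|u|\le CR|\cC_R|$. Using once more the bound on $\partial_tu$, we obtain
\begin{equation}\label{slice}
\int_{K_R}|u(t,x)|\,dx\le CR^{d+1}\qquad\text{for }R\ge1,\ |t|<R.
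\end{equation}

\emph{Step 1: choice of a good time.} For $s\in(3,4)$ and $R\ge4$, let
$$
I_R(s)=R^{-d/p_1}\int_{-2}^s(s-\tau)^{-bd/p_1}\|g(\tau,\cdot)\|_{L^{p_1}(K_R)}\,d\tau .
$$
The kernel is integrable because $bd<p_1$. Hence (c) implies $\int_3^4I_R(s)ds\le C\delta R^{1/p_1}$. We divide by $R$ and sum over $R=2^k$, $k\ge2$. Since $p_1>1$, we find a time $s\in(3,4)$, fixed from now on, such that $I_R(s)\le C\delta R$ for these values of $R$, and therefore for all $R\ge4$.

For $t\in[-2,s-1]$, $x,y\in\R^d$ and $\rho>0$, consider the arcs
$$
\gamma_e(\tau)=y+\frac{s-\tau}{s-t}(x-y)+\rho\Big(\frac{s-\tau}{s-t}\Big)^be,\qquad\tau\in[t,s],\ e\in K_1 .
$$
As $b>1/r$, the derivative of the last term has $L^{r'}$ norm at most $C\rho$. Let $u_\rho(t,x)$ be the mean of $u(t,\cdot)$ on $x+K_\rho$. We claim that, if all the arcs stay in $K_R$, with $R\ge4$, then
\begin{equation}\label{arcs}
u_\rho(t,x)\le u(s,y)+\frac1{|K_1|}\int_{K_1}\int_t^sL^-(\dot\gamma_e)\,d\tau de+C\delta R\,(R/\rho)^{d/p_1}.
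\end{equation}
Indeed, if $u$ and $g$ are smooth, (a) gives $-\frac d{d\tau}u(\tau,\gamma_e)\le L^-(\dot\gamma_e)+g(\tau,\gamma_e)$. We integrate on $[t,s']$, with $s'<s$, and average in $e$. The resulting inequality extends to our $u$ and $g$ by mollification, since $G^-$ is convex. By H\"older's inequality, the average of $g(\tau,\gamma_e(\tau))$ is at most
$$
C\rho^{-d/p_1}(s-\tau)^{-bd/p_1}\|g(\tau,\cdot)\|_{L^{p_1}(K_R)}.
$$
Letting $s'\to s$ and using the bound on $I_R(s)$ proves \eqref{arcs}.

\emph{Step 2: $u$ is close to a Lipschitz solution.} Let $R\geq4$ and $y\in K_R$. We apply \eqref{arcs} in $K_{2R}$ with $x=y$, $t=s-1$ and $\rho=R^{(d+1)/(d+r')}\in[1,R]$. With \eqref{slice}, this yields
$$
u(s,y)\ge-C\big(R^{d+1}\rho^{-d}+\rho^{r'}\big)=-2CR^{\,r'(d+1)/(d+r')} .
$$
The last exponent is less than $r'$. Moreover $\min_{\overline{K_4}}u(s,\cdot)\le C$ by \eqref{slice}. So, for $(t,x)\in\cC_2$, the infimum defining
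$$
v(t,x)=\big(S^{G^+}_{s-t}u(s,\cdot)\big)(x)
$$
is attained at a point $y$ with $|y|\le C$. It follows that $|v|+|\nabla v|\le C$ in $\cC_2$, and that $v$ is a viscosity solution of $-\partial_tv+G^+(Dv)=0$ there.

We use \eqref{arcs} again, with this minimizer $y$ and $\rho=\delta^{1/(d+1)}$. For bounded $\zeta$, convexity and \eqref{Lpm} give $L^-(\zeta+\omega)\le L^+(\zeta)+C(\delta+|\omega|+|\omega|^{r'})$. Therefore $u_\rho\le v+C\rho$ in $\cC_2$. Since $\|u-u_\rho\|_{L^1(\cC_2)}\le C\rho$, and $u\ge v$ by (b), we conclude that
\begin{equation}\label{close}
\|u-v\|_{L^1(\cC_2)}\le C\delta^{1/(d+1)}.
\end{equation}

\emph{Step 3: conclusion.} Let $(G_n,u_n,g_n)$ satisfy the assumptions with $\delta_n\to0$. It is enough to prove that $(\mu_n-\Lambda)_+(\cC_1)\to0$ along a subsequence, for some $\Lambda$ which does not depend on the sequence. We may assume that $G_n\to G$ locally uniformly and that $v_n\to v$ uniformly in $\cC_2$. By stability, $v$ is a Lipschitz viscosity solution for $G$, so that $\partial_tv=G(Dv)$ a.e. By \eqref{close}, $Du_n\rightharpoonup Dv$ in $L^r(\cC_2)$ and $\mu_n\to G(Dv)$ in the sense of distributions in $\cC_2$.

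Let $B$ be a measurable selection of $\partial G(Dv)$. We have $|B|\le C$, and the measures
$$
\nu_n=\mu_n-G(Dv)-\langle B,Du_n-Dv\rangle
$$
tend to $0$ in the sense of distributions. By (a) and Young's inequality,
$$
\nu_n\ge\mu_n-C-C|Du_n|\ge\tfrac12(\mu_n-\Lambda)
$$
for a suitable $\Lambda\ge2$ depending only on $C$, $A$ and $r$. In particular, the singular part of $\nu_n$ is nonnegative, and so is its density on the set $\{|Du_n|^r\ge A\Lambda\}$. Outside this set we have $G_n^-(Du_n)\ge G(Du_n)-\eta_n$ for some constants $\eta_n\downarrow0$, and thus $\nu_n\ge-\eta_n$ by convexity. Altogether, $\frac12(\mu_n-\Lambda)_+\le\nu_n+\eta_n$ in $\cC_2$. We conclude by integrating against a cutoff function equal to $1$ on $\cC_1$.
\end{proof}

\subsection{Estimate of the level sets}

\begin{proof}[Proof of Proposition \ref{prop:reg}]
We first extend $\phi$ to all times. For $t>T$ we set $\phi=\phi_T-C_0(t-T)$, and we take for $\alpha$ a large constant. For $t<0$ we set $\phi(t,\cdot)=S_{-t}^{H(0,\cdot)}\phi(0,\cdot)$ and $\alpha=0$, and we replace $H(x,\xi)$ by $H(0,\xi)$. On each of the three time intervals, both inequalities in the statement hold. For $t<0$ we have $\partial_t\phi\ge C_0^{-1}|D\phi|^r-C_0$, so $\partial_t\phi$ and $|D\phi|^r$ are integrable up to $t=0$. As the extension is continuous,
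$$
\mu:=\partial_t\phi+\bar\alpha,\qquad\text{where }\bar\alpha=\alpha+C_0,
$$
is a locally finite measure with $\mu\ge C_0^{-1}|D\phi|^r$. Both $\mu$ and $\bar\alpha$ are bounded functions for $t\notin[-1,T]$. Hence
$$
\Theta(\lambda)=(\mu-\lambda)_+(\R\times\T^d)
$$
is finite for $\lambda$ large.

Let $\Lambda$ be given by Lemma \ref{lem:local} for $A=2C_0$. We choose $\ep$ so that $\ep':=2\cdot5^{d+1}\ep$ satisfies $\ep'(4\Lambda)^{p-1}\le1/2$, and take the corresponding $\delta$. For $\lambda\ge1$ we set
$$
u(t,x)=\frac{\phi(t,\lambda^{1/r'}x)}\lambda,\qquad g(t,x)=\frac{\bar\alpha(t,\lambda^{1/r'}x)}\lambda,\qquad G(\xi)=\frac{H(0,\lambda^{1/r}\xi)+C_0}\lambda,
$$
and $\mu_\lambda=\partial_tu+g$. Since $\theta<r$ in (H3), there is $\lambda_0$ such that, for $\lambda\ge\lambda_0$,
$$
G^-(\xi)\le\lambda^{-1}H(x,\lambda^{1/r}\xi)\le G^+(\xi)\qquad\text{for all }x,\xi .
$$
So (a) holds. By comparison, (b) holds on each of the three time intervals, and then for all $t<s$ by the semigroup property. Both conditions are preserved by the rescalings $u\mapsto u(X+R\,\cdot)/R$.

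Call a cube $\cC=X+\cC_R$ heavy if $\mu_\lambda(\cC)+\int_\cC(g/\delta)^{p_1}>|\cC|$. For $R\ge1$, the means of $\mu_\lambda$ and $g^{p_1}$ on $\cC$ are at most $C/\lambda$. After increasing $\lambda_0$, all heavy cubes therefore have $R<1$. By the differentiation theorem for measures, $(\mu_\lambda-\Lambda)_+$ is concentrated on the set of centers of heavy cubes. For each such center we select a heavy cube whose radius exceeds half the supremum of the possible radii. Vitali's lemma provides a disjoint subfamily $(\cC^i)$ such that the dilated cubes $5\cC^i$ cover all the centers. Neither $5\cC^i$ nor any larger concentric cube is heavy, so Lemma \ref{lem:local} gives
$$
(\mu_\lambda-\Lambda)_+(5\cC^i)\le5^{d+1}\ep\,|\cC^i| .
$$
On the other hand, since $\cC^i$ is heavy,
$$
\tfrac12|\cC^i|\le(\mu_\lambda-\tfrac14)_+(\cC^i)+\int_{\cC^i\cap\{g>\delta/4\}}(g/\delta)^{p_1}.
$$
We sum over the cubes $5\cC^i$ which meet $\R\times K_n$, divide by $n^d$ and let $n\to\infty$. By periodicity we find, in the original variables,
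$$
\Theta(\Lambda\lambda)\le\ep'\,\Theta(\lambda/4)+C\lambda^{1-p_1}\int_{\{\bar\alpha>\delta\lambda/4\}}\bar\alpha^{p_1}\qquad\text{for }\lambda\ge\lambda_0 .
$$
We may assume that $\Theta(\lambda_0/4)<\infty$ and that $\{\bar\alpha>\delta\lambda_0/4\}\subset\overline Q$. We multiply by $\lambda^{p-2}$ and integrate on $[\lambda_0,k]$. Since $p_1<p$, the last term contributes at most $C\int_Q\bar\alpha^p$. Thus the finite numbers $Y_k=\int_{\lambda_0}^k\lambda^{p-2}\Theta(\lambda)d\lambda$ satisfy
$$
\Lambda^{1-p}Y_k\le\ep'4^{p-1}Y_k+C,
$$
with $C$ independent of $k$. By the choice of $\ep$ they are bounded. As $p>1$, this means that $\mu$ has no singular part and belongs to $L^p(Q)$. The result follows, because $\partial_t\phi=\mu-\bar\alpha$ and $|D\phi|^r\le C_0\mu$.
\end{proof}

\section{Uniqueness without the energy identity}\label{sec:uniq}

We now return to the system. We first make the notion of solution precise, and then deduce uniqueness from Proposition \ref{prop:reg}.

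\subsection{Definition of distributional solutions}

\begin{Definition}\label{def:sol}
A pair $(m,\phi)\in L^q(Q)\times BV(Q)$, with $m\ge0$, is a distributional solution of \eqref{MFG} if
\begin{itemize}
\item[(i)] $\phi$ is continuous on $\overline Q$, $D\phi\in L^r$, and the maps $mD_\xi H(x,D\phi)$ and $m\big(\partial_t\phi^{ac}-\langle D\phi,D_\xi H(x,D\phi)\rangle\big)$ are integrable;
\item[(ii)] $\phi(T,\cdot)=\phi_T$, the inequality $-\partial_t\phi+H(x,D\phi)\le f(x,m)$ holds in the sense of distributions, and $-\partial_t\phi^{ac}+H(x,D\phi)=f(x,m)$ a.e.\ in $\{m>0\}$;
\item[(iii)] \eqref{MFG}-(ii) holds in the sense of distributions, with $m(0)=m_0$.
\end{itemize}
\end{Definition}

The weak solutions of \cite[Definition 4.1]{C} are exactly the distributional solutions which satisfy \eqref{energy}. Condition (i) ensures that both sides of \eqref{energy} are finite; this is what we mean by finite energy.

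\begin{Theorem}\label{theo:unique}
Assume that $rq>d(q-1)$. Then \eqref{MFG} has at most one distributional solution which satisfies \eqref{Sup} in the viscosity sense. For such a solution, $\partial_t\phi\in L^p(Q)$, $D\phi\in L^{rp}(Q)$ and the energy identity \eqref{energy} holds.
\end{Theorem}

When $r>d(q-1)$, this solution exists by \cite[Theorem 4.2]{C}. We do not address existence in the rest of the range.

\subsection{Proof of uniqueness}

We start with the argument of Lasry and Lions, which needs no relation between $d$, $r$ and $q$.

\begin{Lemma}\label{lem:LL}
A distributional solution with $\partial_t\phi\in L^p(Q)$ satisfies \eqref{energy}. Two such solutions have the same density $m$, and their value functions agree a.e.\ in $\{m>0\}$.
\end{Lemma}

\begin{proof}
We have $H(x,D\phi)\le\partial_t\phi+f(x,m)\in L^p$. Hence $D\phi\in L^{rp}$ and, by \eqref{DH}, $mD_\xi H(x,D\phi)$ belongs to the dual space of $L^{rp}$. Let $\psi$ be continuous on $\overline Q$, with $\partial_t\psi\in L^p$ and $D\psi\in L^{rp}$. We test \eqref{MFG}-(ii) on $[\tau,T-\tau]$ against mollifications of $\psi$, pass to the limit, and let $\tau\to0$. This gives
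\begin{equation}\label{test}
\int_Qm\big(\partial_t\psi-\langle D_\xi H(x,D\phi),D\psi\rangle\big)=\int_{\T^d}m(T)\psi(T)-m_0\psi(0).
\end{equation}
For $\psi=\phi$ we obtain \eqref{energy}.

Let $(m_1,\phi_1)$ and $(m_2,\phi_2)$ be two such solutions. Set $\psi=\phi_1-\phi_2$ and $f_i=f(x,m_i)$. By (ii) and the convexity of $H$,
\begin{align*}
m_1\big(\partial_t\psi-\langle D_\xi H(x,D\phi_1),D\psi\rangle\big)&\le m_1(f_2-f_1),\\
-m_2\big(\partial_t\psi-\langle D_\xi H(x,D\phi_2),D\psi\rangle\big)&\le m_2(f_1-f_2).
\end{align*}
By \eqref{test}, the integrals of the left-hand sides add up to zero. Hence $\int_Q(m_1-m_2)(f_1-f_2)\le0$, so that $m_1=m_2=m$. Both left-hand sides are then nonpositive, and must vanish a.e. Applying \eqref{test} to the function $t\psi^2$ now yields $\int_Qm\psi^2=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:unique}]
Proposition \ref{prop:reg} applies with $\alpha=f(x,m)$, and therefore so does Lemma \ref{lem:LL}. It remains to show that the value functions $\phi_1$ and $\phi_2$ of two solutions agree everywhere. We argue as in \cite{C}.

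Suppose that the open set $O=\{\phi_1>\phi_2\}\cap Q$ is not empty. We have $m=0$ a.e.\ in $O$, so $-\partial_t\phi_1+H(x,D\phi_1)\le0$ there. By convexity, (H3) and H\"older's inequality, the mollifications $\phi_1^\ep$ satisfy
$$
-\partial_t\phi_1^\ep+H(x,D\phi_1^\ep)\le C\ep^{1-(d+1)\theta/r}
$$
on any given compact subset of $O$, for $\ep$ small (see the proof of \cite[Proposition 3.1]{C}). Fix $\eta>0$ so small that $\phi_1-\phi_2-\eta/t$ has a positive maximum. Its maximum points form a compact subset of $O$, near which $\phi_1^\ep-\phi_2-\eta/t$ has a local maximum for $\ep$ small. At such a point, inequality \eqref{Sup} for $\phi_2$ gives $\eta/T^2\le C\ep^{1-(d+1)\theta/r}$. This is impossible for $\ep$ small. So $\phi_1\le\phi_2$, and we conclude by symmetry.
\end{proof}

\section{Non-uniqueness of distributional solutions}\label{sec:non}

In this section we show that neither the condition on the exponents nor inequality \eqref{Sup} can be removed from Theorem \ref{theo:unique}.

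\subsection{Statement of the result}

\begin{Theorem}\label{theo:main}
Assume that $H$ and $f$ do not depend on $x$ and that $m_0>0$. Let $\bar m:[0,T]\to P(\T^d)$ be any continuous curve with $\bar m(0)=m_0$, let $\ell\in(1,p)$ and $\ep>0$. Then \eqref{MFG} has a distributional solution $(m,\phi)$ such that
$$
{\bf d}(m,\bar m)\le\ep,\qquad\partial_t\phi\in L^\ell(Q),\qquad D\phi\in L^{r\ell}(Q),\qquad m|D\phi|^r\in L^1(Q),
$$
and $-\partial_t\phi+H(D\phi)=f(m)$ a.e.\ in $Q$. Moreover:
\begin{itemize}
\item[(a)] for all $d$, $r$ and $q$, there is such a solution with $\phi\in C^{\beta}(\overline Q)$ for every $\beta<1$;
\item[(b)] if $rq\le d(q-1)$, there is such a solution which satisfies \eqref{Sup} in the viscosity sense.
\end{itemize}
\end{Theorem}

By Lemma \ref{lem:LL}, the statement is false for $\ell=p$ and for $\beta=1$. Together with Theorem \ref{theo:unique}, part (b) settles the model case completely.

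\begin{Corollary}
Let $H=|\xi|^r/r$, $f=m^{q-1}$, $m_0=1$ and $\phi_T=0$. The pair $(m,\phi)=(1,T-t)$ is the only distributional solution satisfying \eqref{Sup} if and only if $rq>d(q-1)$.
\end{Corollary}

The rest of the paper is the proof of Theorem \ref{theo:main}, whose assumptions are now in force. We first study the values which $(\partial_t\phi,D\phi,m,w)$ may take, $w$ being the flux. We then turn this information into oscillations, and finally deal with \eqref{Sup}.

\subsection{Splitting of the states}

A state is a vector $z=(a,P,M,W)\in\R\times\R^d\times\R\times\R^d$. We write $V=W/M$ when $M>0$, and $V=0$ otherwise. We consider the three disjoint sets
\begin{align*}
\cG&=\{M\ge0,\ H(P)-a=f(M),\ W=-MDH(P)\},\\
\cV&=\{M=0,\ W=0,\ H(P)-a<0\},\\
\cU&=\{M>0,\ H(P)-a<f(M)\}.
\end{align*}
Our aim is to reach $\cG$. The set $\cU$ is open, and $\cV$ is open in the subspace $\{M=0,\,W=0\}$. The size of a state is measured by
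$$
N(z)=1+|a|^\ell+|P|^{r\ell}+M^q+M|V|^{r'} .
$$
We say that $z$ splits into $z_1$ and $z_2$, with weights $1-\lambda$ and $\lambda$, if
\begin{equation}\label{split}
z=(1-\lambda)z_1+\lambda z_2,\qquad(a_2-a_1)(M_2-M_1)+\langle P_2-P_1,W_2-W_1\rangle=0 .
\end{equation}
A laminate of $z$ is a probability measure obtained from $\delta_z$ in finitely many steps, each of which splits an atom lying in $\cV\cup\cU$ into two states of $\cG\cup\cV\cup\cU$. For large constants $K_1$ and $K_2$, fixed in the next proof, we also need the open subsets of $\cU$
\begin{align*}
\cR&=\{M>0,\ a>K_1(1+|P|^r+|V|^{r'}+M^{q-1})\},\\
\cD&=\{M>0,\ M^{q-1}>K_2(1+|a|+|P|^r+|V|^{r'})\}.
\end{align*}
In $\cR$ the value function rises quickly, and in $\cD$ the crowd is dense. The function $\Psi$ below bounds the total price of bringing a state to $\cG$.

\begin{Lemma}\label{lem:split}
For suitable $K_1$ and $K_2$, there is a map $\Psi:\cG\cup\cV\cup\cU\to[1,+\infty)$ such that:
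\begin{itemize}
\item[(i)] $\Psi\ge N$, with equality on $\cG$, and $\Psi\le CM^q$ on $\cD$;
\item[(ii)] the restrictions of $\Psi$ to $\cV$ and to $\cU$ are upper semicontinuous, hence locally bounded;
\item[(iii)] each $z\in\cV\cup\cU$ has a laminate $\nu$ with $\nu(\cG)\ge1/2$ and $\int\Psi\,d\nu\le\Psi(z)$.
\end{itemize}
\end{Lemma}

\begin{proof}
\emph{States of $\cV$.} Since $H(P)<a$, a line through $P$ meets $\{H=a\}$ on both sides of $P$. So $z$ splits into two states $(a,P_\pm,0,0)$ of $\cG$. By (H2) their size is at most $A_0N(z)$, for some constant $A_0\ge1$. We set $\Psi=A_0N$ on $\cV$. Whenever a state of $\cV$ appears below, it is split in this way.

\emph{States of $\cR$.} As $\ell<p$, we can choose $\omega$ with $q-1<\omega<1/(\ell-1)$. Let $\lambda\in(0,1/2)$ and $\kappa=\lambda^\omega$, so that
\begin{equation}\label{small}
\lambda\kappa^{1-\ell}\to0\quad\text{and}\quad\kappa\lambda^{1-q}\to0\qquad\text{as }\lambda\to0 .
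\end{equation}
Given $z\in\cR$, pick $P^*$ such that $DH(P^*)=-V$. We define $z_1,\dots,z_4$ by
\begin{align*}
z_2&=\big(a+\langle V,P-P^*\rangle,\,P^*,\,M/\lambda,\,W/\lambda\big),&z&=(1-\lambda)z_1+\lambda z_2,\\
z_3&=\big(H(P^*)-f(M/\lambda),\,P^*,\,M/\lambda,\,W/\lambda\big),&z_2&=(1-\kappa)z_3+\kappa z_4 .
\end{align*}
Both decompositions satisfy \eqref{split}: the first because $W=MV$, the second because $z_3$ and $z_4$ differ only in their first component. We have $z_3\in\cG$, $M_1=0$ and $W_1=0$. By \eqref{DH} and the definition of $\cR$,
$$
1+|P^*|^r+|P_1|^r+|a_1-a|+|a_2-a|\le\frac{Ca}{K_1},\qquad|a_3|\le\frac{C\lambda^{1-q}a}{K_1},
$$
where $C$ does not depend on $\lambda$ or $K_1$. If $K_1$ is large enough in terms of $\lambda$, it follows that $z,z_2\in\cU$, $z_1\in\cV$ and $a/2\le\kappa a_4\le2a$. Furthermore,
\begin{gather*}
K_1\big(1+|P^*|^r+|V|^{r'}+(M/\lambda)^{q-1}\big)\le C\lambda^{1-q}a\le2C\kappa\lambda^{1-q}a_4,\\
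\lambda\kappa N(z_4)\le C\lambda\kappa^{1-\ell}a^\ell+\kappa\lambda^{1-q}M^q+\kappa M|V|^{r'} .
\end{gather*}
By \eqref{small}, we can fix first $\lambda$ and then $K_1$ so that
$$
z_4\in\cR\qquad\text{and}\qquad\lambda\kappa N(z_4)\le\tfrac12N(z).
$$
With these choices $N(z_1)+N(z_3)\le CN(z)$. Hence, if $A_1\geq1$ is large, the function $\Psi_1=A_1N$ satisfies
$$
(1-\lambda)A_0N(z_1)+\lambda(1-\kappa)N(z_3)+\lambda\kappa\Psi_1(z_4)\le\Psi_1(z).
$$

\emph{States of $\cD$.} For $\lambda'\in(0,1/2)$, the state $z$ splits into
$$
z_1=\big(H(P)-f(M),\,P,\,M,\,-MDH(P)\big)\in\cG\quad\text{and}\quad z_2=z_1+(z-z_1)/\lambda',
$$
which have the same $P$ and $M$. Here $\lambda'a_2=a+(1-\lambda')(f(M)-H(P))$. For $K_2$ large, (H1) gives $z\in\cU$ and
$$
C^{-1}M^{q-1}\le\lambda'a_2\le CM^{q-1},\qquad1+|P|^r+|V_2|^{r'}\le\frac{CM^{q-1}}{K_2(\lambda')^{r'}},
$$
with $C$ independent of $\lambda'$ and $K_2$. We fix $\lambda'$ small and then $K_2$ large, so that $z_2\in\cR$. Since $M\ge1$ and $(q-1)\ell<q$, the sizes of $z$, $z_1$ and $z_2$ are at most $CM^q$. Hence $N(z)+N(z_1)+\Psi_1(z_2)\le\Psi_2(z):=A_2M^q$ for a suitable constant $A_2$.

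\emph{General states of $\cU$.} Let $M_1=f^{-1}\big((H(P)-a)_+\big)$, so that $M_1<M$, and let
$$
z_1=\big(a,\,P,\,M_1,\,-M_1DH(P)\big)\in\cG\cup\cV,\qquad z_2=z_1+(z-z_1)/\lambda''.
$$
This is a splitting, because $z_1$ and $z_2$ have the same $a$ and $P$. As $\lambda''\to0$ we have $M_2\to+\infty$ while $V_2$ remains bounded, locally uniformly with respect to $z\in\cU$. A partition of unity therefore provides a continuous function $\lambda'':\cU\to(0,1/2)$ for which $z_2\in\cD$. The function $\Psi_3(z)=N(z)+A_0N(z_1)+\Psi_2(z_2)$ is then continuous on $\cU$.

Finally, we give $\Psi_1$ and $\Psi_2$ the value $+\infty$ outside the open sets $\cR$ and $\cD$ respectively, and set $\Psi=\min\{\Psi_1,\Psi_2,\Psi_3\}$ on $\cU$. Then (i) and (ii) hold. For (iii), we use the construction for which the minimum is attained. In each case $z_1$ has weight at least $1/2$, and it either lies in $\cG$ or splits into two states of $\cG$.
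\end{proof}

\subsection{Subsolutions and oscillations}

\begin{Definition}
A subsolution is a triple $(\phi,m,w)$ such that
\begin{itemize}
\item[(i)] $\phi$ is Lipschitz continuous on $\overline Q$ and $\phi(T,\cdot)=\phi_T$;
\item[(ii)] $m$ and $w$ are bounded, $\partial_tm+\dive w=0$ and $m(0)=m_0$;
\item[(iii)] up to a null set, $Q$ is the union of three open sets on which the field $z=(\partial_t\phi,D\phi,m,w)$ is continuous and takes its values in $\cG$, $\cV$ and $\cU$ respectively;
\item[(iv)] $J(z):=\int_Q\Psi(z)$ is finite.
\end{itemize}
We denote by $U(z)$ the union of the last two open sets.
\end{Definition}

One can make $U(z)$ small with almost no increase of $J$.

\begin{Lemma}\label{lem:osc}
Let $(\phi,m,w)$ be a subsolution, $O\subset Q$ an open set, $\beta\in(0,1)$ and $\delta>0$. There is a subsolution $(\phi',m',w')$, equal to $(\phi,m,w)$ outside a compact subset of $O\cap U(z)$, such that
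$$
|O\cap U(z')|\le\delta,\qquad J(z')\le J(z)+\delta,\qquad\|\phi'-\phi\|_{C^\beta}+{\bf d}(m',m)\le\delta .
$$
\end{Lemma}

\begin{proof}
We only add to $(m,w)$ fields with components $\sum_j\partial_j\Omega_{ij}$, where $\Omega$ is a continuous, compactly supported, antisymmetric matrix field on $Q$. This preserves (ii), and moves $m$ by at most $C\|\Omega\|_\infty$ in the distance ${\bf d}$. It is enough to reduce $|O\cap U(z)|$ by a factor depending only on $d$, with arbitrarily small errors in the other two estimates, since the operation can be repeated.

\emph{Step 1: freezing.} Choose finitely many disjoint closed cubes in $O\cap U(z)$ which fill at least half of its measure, and cut them into small cubes. In one of the small cubes, whose center we take as origin, let $\tilde\phi$ be the difference between $\phi$ and its first order Taylor polynomial, and let $F=(m,w)-(m,w)(0)$. The field $F$ is continuous and divergence free in $\R^{1+d}$. So $F_i=\sum_j\partial_j\Omega_{ij}$, where
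$$
\Omega_{ij}(X)=\int_0^1\tau^{d-1}\big(F_i(\tau X)X_j-F_j(\tau X)X_i\big)\,d\tau .
$$
Let $\chi$ be a standard cutoff function for the small cube, equal to $1$ on the concentric cube of half size. We subtract $\chi\tilde\phi$ from $\phi$ and the divergence of $\chi\Omega$ from $(m,w)$. The new field is constant on the inner cube, and it differs from $z$ by at most $C$ times the oscillation of $z$ on the small cube. In the cubes where $z\in\cV$, the pair $(m,w)$ remains zero.

As the mesh tends to $0$, the new fields converge uniformly to $z$. For a fine mesh they are therefore subsolutions, and the upper limit of their costs is at most $J(z)$ by Lemma \ref{lem:split}-(ii) and Fatou's lemma. We may thus assume that $z$ is constant on each of finitely many cubes, which fill a proportion at least $2^{-d-2}$ of $O\cap U(z)$.

\emph{Step 2: lamination.} Suppose that $z$ is constant on a cube $\cC$ and splits as in \eqref{split}. Let $F=(M_2-M_1,W_2-W_1)$. By \eqref{split}, there are a unit vector $n\in\R^{1+d}$ orthogonal to $F$ and a number $c$ such that $(a_2-a_1,P_2-P_1)=cn$. Let $h\ge0$ be a $1$-periodic Lipschitz function with slope $1-\lambda$ on $(0,\lambda)$ and $-\lambda$ on $(\lambda,1)$, and let
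$$
u(X)=\min\big\{k^{-1}h(k\langle n,X\rangle),\ \eta\operatorname{dist}(X,\R^{1+d}\setminus\cC)\big\}.
$$
We add $cu$ to $\phi$, and we add to $(m,w)$ the field $\langle n,\nabla u\rangle F-\langle F,\nabla u\rangle n$, which corresponds to $\Omega=u(F\otimes n-n\otimes F)$.

The new field is constant on each of finitely many polyhedra. Where the first term realizes the minimum, it equals $z_1$ or $z_2$. In the rest of $\cC$ it lies within $C\eta$ of $z$. For $\eta$ small and fixed, it thus stays there in a compact subset of $\cU$ or of $\cV$ (note that $F=0$ if $z\in\cV$). As $k\to\infty$, the proportions of $\cC$ occupied by $z_1$ and $z_2$ tend to $1-\lambda$ and $\lambda$. Also $u\to0$ uniformly with bounded gradient, hence in $C^\beta$.

We can repeat this construction on finitely many cubes which almost fill the polyhedra. In this way we realize the laminate of Lemma \ref{lem:split}-(iii), with an arbitrarily small error on the weights and on the integral of $\Psi$. At least a quarter of $\cC$ then carries states of $\cG$, which completes the proof.
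\end{proof}

Let us now define the subsolution from which we start. We approximate $\bar m$ at finitely many times by positive continuous densities, the first being $m_0$, and interpolate with a smooth partition of unity in time. This gives a continuous $m^0>0$ with $m^0(0)=m_0$ and ${\bf d}(m^0,\bar m)\le\ep/2$. The flux $w^0=-D\Delta^{-1}\partial_tm^0$ is continuous on $\overline Q$. We fix $\sigma>0$ with $3\sigma\le f(\min m^0)$ and set
$$
\Phi(t,\cdot)=S^H_{T-t}\phi_T+\sigma(T-t).
$$
This function is Lipschitz continuous and $-\partial_t\Phi+H(D\Phi)=\sigma$ a.e. By convexity, its mollifications satisfy the corresponding inequality $\le\sigma$. Gluing fine enough mollifications with a locally finite partition of unity on $[0,T)$, we obtain a Lipschitz function $\phi^0$, smooth for $t<T$, such that
\begin{equation}\label{phi0}
-\partial_t\phi^0+H(D\phi^0)\le2\sigma,\qquad|\phi^0-\Phi|\le\frac{\sigma(T-t)^2}{200\,T}.
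\end{equation}
The field $z^0$ associated with $(\phi^0,m^0,w^0)$ takes its values in a compact subset of $\cU$. So this triple is a subsolution.

\subsection{Enforcing the viscosity inequality}

We use an approximate form of \eqref{Sup}. Let $L(\zeta)=H^*(-\zeta)$. We write $\phi\in\cP(\eta,\sigma')$ if, for each $(t,x)\in[0,T)\times\T^d$, there is a piecewise $C^1$ curve $\gamma$ with $\gamma(t)=x$ and
\begin{equation}\label{path}
\phi(s,\gamma(s))+\int_t^s\big(L(\dot\gamma)+\sigma'\big)\,d\tau\le\phi(t,x)+\eta\qquad\text{for all }s\in[t,T].
\end{equation}
For instance $\Phi\in\cP(0,\sigma)$, the curves being the optimal straight lines. Let
$$
\tau_n=2^{-n}T,\qquad\sigma_n=2^{-n}\sigma,\qquad\ep_n=\sigma_n\tau_n/8 .
$$
We say that a subsolution has rank $n$ if
\begin{itemize}
\item $\phi=\phi^0$ for $t\ge T-\tau_n$,
\item $\phi\in\cP(\ep_n,\sigma_n)$,
\item $z=z^0$ in $(0,T)\times B$, for some open ball $B\subset\T^d$.
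\end{itemize}
By \eqref{phi0}, the initial subsolution has rank $0$. The ball $B$ will supply the players needed to fill the wells. The next lemma is the only place where we use $rp\le d$.

\begin{Lemma}\label{lem:wells}
Assume that $rp\le d$. Let $(\phi,m,w)$ be a subsolution of rank $n$ and let $\delta>0$. There is a subsolution $(\phi',m',w')$ of rank $n+1$ such that $\phi'\in\cP(\ep_{n+1}/2,\sigma_{n+1})$, $\|\phi'-\phi\|_\infty\le\ep_n$ and
$$
|\{z'\ne z\}|\le\delta,\qquad J(z')\le J(z)+\delta,\qquad{\bf d}(m',m)\le\delta .
$$
\end{Lemma}

\begin{proof}
Note that $d\ge2$. We shall choose, in this order, a number $\eta$, a finite family of curves, a radius $R_0$, two profiles $h$ and $k$, a radius $\rho$, and constants $c_j$.

\emph{Step 1: the wells.} Let $\eta\in(0,\tau_n/4)$. Choose finitely many points $(t_j,x_j)$, with $0<t_j\le T-\tau_n+\eta$, such that each $(t,x)\in[0,T-\tau_n]\times\T^d$ satisfies $|x-x_j|<t_j-t\le\eta$ for some $j$. Let $\gamma_j$ be a curve issued from $(t_j,x_j)$ given by the property $\cP(\ep_n,\sigma_n)$. For $c_j\in(\eta,2\eta)$ and $t\ge t_j$, set
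$$
b_j(t)=\phi(t_j,x_j)+c_j-\int_{t_j}^t\big(L(\dot\gamma_j)+\sigma_{n+1}\big)\,d\tau,\qquad\psi_j(t,x)=b_j(t)+h\Big(\frac{x-\gamma_j(t)}\rho\Big).
$$
Here $h\ge0$ is smooth, $h(0)=0$, and $h$ is constant outside the unit ball. This constant is taken so large that $\psi_j>\phi$ whenever $|x-\gamma_j(t)|\ge\rho$. Since $1<rp\le d$, such an $h$ can be found with $\int|Dh|^{rp}$ arbitrarily small, by smoothing a truncated logarithm. We define
$$
\phi'(t,x)=\min\Big\{\phi(t,x),\ \min_{j:\,t_j\le t}\psi_j(t,x)\Big\}.
$$
Let $\rho\operatorname{Lip}(\phi)<\eta$. Then $\psi_j>\phi$ at time $t_j$, so that $\phi'$ is Lipschitz continuous. By \eqref{path}, for $|x-\gamma_j(t)|<\rho$ we have
$$
\phi(t,x)-\psi_j(t,x)<\ep_n-\sigma_{n+1}(t-t_j).
$$
Hence $0\le\phi-\phi'\le\ep_n$. For $t\ge T-\tau_{n+1}$ we have $t-t_j\ge\tau_n/4$, so the right-hand side is nonpositive and $\phi'=\phi=\phi^0$.

Let us check that $\phi'\in\cP(\ep_{n+1}/2,\sigma_{n+1})$. There are three cases.
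\begin{itemize}
\item If $\phi'(t,x)=\psi_j(t,x)$, we follow the translate of $\gamma_j$ through $(t,x)$. Along it $\phi'\le\psi_j$, and $\psi_j$ has derivative $-L(\dot\gamma_j)-\sigma_{n+1}$. So \eqref{path} holds with no error.
\item If $\phi'(t,x)=\phi(t,x)$ and $t\le T-\tau_n$, we go to some $(t_j,x_j)$ in a straight line, with speed at most $1$ and in a time at most $\eta$. We then follow $\gamma_j$, along which $\phi'\le b_j$. The error is at most $C\eta$, where $C$ depends only on $\operatorname{Lip}(\phi)$, $L$ and $\sigma$. We fix $\eta$ so that $C\eta\le\ep_{n+1}/2$.
\item If $\phi'(t,x)=\phi(t,x)$ and $t>T-\tau_n$, we follow the optimal line of $\Phi$. Since $\phi'\le\phi=\phi^0$ at these times, \eqref{phi0} bounds the error by $\sigma_n\tau_n/100\le\ep_{n+1}/2$.
\end{itemize}

\emph{Step 2: filling the wells.} Let $x_*$ be the center of $B$ and $t_*=\frac12\min_jt_j$. We extend $\gamma_j$ so that it equals $x_*$ on $[0,t_*]$ and is affine on $[t_*,t_j]$. Let $R_0\le\min\{t_*,1/4\}$ be less than half the radius of $B$, and let $B_*$ be the ball with center $x_*$ and radius $R_0$. For $\rho<R_0$, let $R(t)$ decrease affinely from $R_0$ to $\rho$ on $[0,t_*]$ and equal $\rho$ afterwards. For $\eta'>0$, we define
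$$
k=\big(\eta'+2K_2|Dh|^r\big)^{\frac1{q-1}}{\bf 1}_{\{|y|<1\}},\qquad\mu_j(t,x)=\rho^{-\frac r{q-1}}\Big(\frac\rho{R(t)}\Big)^dk\Big(\frac{x-\gamma_j(t)}{R(t)}\Big).
$$
The density $\mu_j$ solves the continuity equation with velocity $v_j=\dot\gamma_j+\dot R\,(x-\gamma_j)/R$. On the support of $\mu_j$ we have $|v_j|\le|\dot\gamma_j|+1$. We set $\mu=\sum_j\mu_j$ and
$$
m'(t,x)=m(t,x)-\mu(0,x)+\mu(t,x),\qquad w'=w+\sum_j\mu_jv_j .
$$
Then $\partial_tm'+\dive w'=0$ and $m'(0)=m_0$. Since $rp\le d$,
\begin{equation}\label{mu}
\int_{\T^d}\mu_j(t,x)^qdx=\rho^{d-rp}\Big(\frac\rho{R(t)}\Big)^{d(q-1)}\int k^q\le C\Big((\eta')^p+\int|Dh|^{rp}\Big).
\end{equation}
The function $\mu(0,\cdot)$ vanishes outside $B_*$. It tends to $0$ uniformly as $\rho\to0$, because $r/(q-1)=rp-r<d$. For $\rho$ small we therefore have ${\bf d}(m',m)\le\delta$, $m'\ge\mu$ in $Q$, and $f(m')\ge5\sigma/2$ in $(0,T)\times B_*$.

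\emph{Step 3: the new states.} We have $z'=z$ a.e.\ outside the set
$$
E=\big((0,T)\times B_*\big)\cup\bigcup_jE_j,\qquad E_j=\{t>t_*,\ |x-\gamma_j(t)|<\rho\}.
$$
In $E_j$,
$$
(m')^{q-1}\ge\rho^{-r}\eta'+2K_2\Big|\frac1\rho Dh\Big(\frac{x-\gamma_j}\rho\Big)\Big|^r,
$$
and $w'/m'$ is bounded uniformly for $\rho$ small. Where $\phi'=\phi$, the gradient $\nabla\phi'$ is bounded independently of $\rho$. A point where $\phi'=\psi_i$ lies in $E_i$, and $\partial_t\psi_i=\dot b_i-\langle D\psi_i,\dot\gamma_i\rangle$, so that
$$
1+|\partial_t\psi_i|+|D\psi_i|^r+|w'/m'|^{r'}\le C+2|D\psi_i|^r,
$$
with $C$ independent of $\rho$. In both cases $z'\in\cD$ a.e.\ in $\bigcup_jE_j$, if $\rho$ is small.

In the rest of $E$ we have $\nabla\phi'=\nabla\phi^0$ and $f(m')\ge5\sigma/2$, and $w'/m'$ is bounded in terms of $z^0$ and $\sigma$ only. By \eqref{phi0}, the states taken there belong either to $\cD$ or to a fixed compact subset of $\cU$. Lemma \ref{lem:split} now gives
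$$
z'\in\cU\quad\text{and}\quad\Psi(z')\le C(1+\mu^q)\qquad\text{a.e.\ in }E,
$$
where $C$ does not depend on $R_0$, $h$, $\eta'$ or $\rho$. We choose $R_0$ small, then $h$ and $\eta'$ so that the right-hand side of \eqref{mu} is small, and then $\rho$ small. This ensures that $|E|\le\delta$ and $J(z')\le J(z)+\delta$.

All these choices are uniform in $c_j\in(\eta,2\eta)$. We finally pick the $c_j$ so that the closed sets $\{\psi_j=\phi\}$ and $\{\psi_i=\psi_j\}$, $i\ne j$, have measure zero. This is true for almost every choice, by Fubini's theorem. Then $(\phi',m',w')$ is a subsolution. As $d\ge2$, the images of the curves $\gamma_j$ are compact null sets in $\T^d$. For $\rho$ small, there is thus a ball $B'\subset B$ such that $(0,T)\times B'$ does not meet $\overline E$. So the new subsolution has rank $n+1$.
\end{proof}

\subsection{Passage to the limit}

\begin{proof}[Proof of Theorem \ref{theo:main}]
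Let $\delta_n=\min\{2^{-n-3}\ep,\ \ep_{n+1}/4\}$. We build a sequence of subsolutions $(\phi^n,m^n,w^n)$, starting from $(\phi^0,m^0,w^0)$.

For (a), we pass from $n$ to $n+1$ by applying Lemma \ref{lem:osc} with $O=Q$, $\delta=\delta_n$ and $\beta=1-1/(n+2)$.

For (b), suppose that $(\phi^n,m^n,w^n)$ has rank $n$. We first apply Lemma \ref{lem:wells} with $\delta=\delta_n$, and shrink the resulting ball $B'$ so that $|B'|\le\delta_n$. We then apply Lemma \ref{lem:osc} with $\delta=\delta_n$, $\beta=1/2$ and
$$
O=(0,T-\tau_{n+1})\times(\T^d\setminus\overline{B'}).
$$
This second operation changes the value function by at most $\ep_{n+1}/4$, so the result still has rank $n+1$.

In both cases $J(z^n)$ is bounded, $\sum_n{\bf d}(m^{n+1},m^n)\le\ep/2$, and the sequences
$$
\|\phi^{n+1}-\phi^n\|_\infty,\qquad|U(z^n)|,\qquad|\{z^{n+1}\ne z^n\}|
$$
are summable. So $\phi^n$ converges uniformly to a continuous function $\phi$ with $\phi(T,\cdot)=\phi_T$. In case (a) it converges in every $C^\beta$, $\beta<1$. By the Borel--Cantelli lemma, for a.e.\ $(t,x)$ the sequence $z^n(t,x)$ is eventually constant, with a value $z(t,x)\in\cG$.

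Since $N\le\Psi$, the sequences $\partial_t\phi^n$, $D\phi^n$ and $m^n$ are bounded in $L^\ell$, $L^{r\ell}$ and $L^q$ respectively. By H\"older's inequality, $w^n$ is bounded in $L^{r'q/(r'+q-1)}$. All these exponents exceed $1$, so $z^n\to z$ in $L^1(Q)$. Hence $z=(\partial_t\phi,D\phi,m,w)$, where $(m,w)$ solves the continuity equation with $m(0)=m_0$, and ${\bf d}(m,\bar m)\le\ep$. The inclusion $z\in\cG$ means that
$$
-\partial_t\phi+H(D\phi)=f(m)\quad\text{and}\quad w=-mDH(D\phi)\qquad\text{a.e.\ in }Q .
$$
By Fatou's lemma $N(z)$ is integrable. With \eqref{DH} this gives $m|D\phi|^r\in L^1$, and then $m\,\partial_t\phi=m(H(D\phi)-f(m))\in L^1$. So $(m,\phi)$ is a distributional solution with the stated integrability.

It remains to prove \eqref{Sup} in case (b). As $\phi^n\in\cP(\ep_n,\sigma_n)$, Jensen's inequality gives $S^H_{s-t}\phi^n(s,\cdot)\le\phi^n(t,\cdot)+\ep_n$ for $t<s$. In the limit,
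$$
S^H_{s-t}\phi(s,\cdot)\le\phi(t,\cdot).
$$
Let $\chi$ be a $C^1$ function on $\overline Q$ such that $\chi\le\phi$, with equality at $(t,x)\in Q$. For each small $\tau>0$ there is $\zeta_\tau\in\R^d$ such that
$$
\chi(t+\tau,x+\tau\zeta_\tau)+\tau L(\zeta_\tau)\le\chi(t,x).
$$
The $\zeta_\tau$ are bounded, because $L$ is superlinear. If $\zeta$ is a limit point as $\tau\to0$, we obtain at $(t,x)$
$$
0\ge\partial_t\chi+\langle D\chi,\zeta\rangle+L(\zeta)\ge\partial_t\chi-H(D\chi),
$$
which is \eqref{Sup}.
\end{proof}

\end{document}
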